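# Gold-style learning and query learning: a short proof via certificates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lange and Zilles proved that, for indexable classes of recursive languages, four types of learning from positive data coincide with types of one-shot learning by superset or disjointness queries. They also showed that one of these types lies strictly between learning in the limit and behaviourally correct learning.

We give a short, self-contained proof of these results. Every learner under consideration is reduced to a set of *certificates*, each consisting of a finite sample and a hypothesis. The learning types differ only in how effective this set is. A single query learner, which searches for a certificate fitting the target, then serves all types. No result of learning theory is assumed.

*Key words:* Inductive inference, query learning, telltales, recursion theory

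## 1 Introduction

A learner in the sense of Gold [8] watches an endless stream of examples and has to be right from some unannounced moment on. A learner in the sense of Angluin [2] chooses its own questions, but has to stop and commit itself. Lange and Zilles [13] showed that, for indexable classes, the right to ask superset or disjointness queries compensates exactly for the loss of mind changes. The Gold-style model obtained depends on the languages which may be queried. Their main result, Theorems 4–10 in [13], consists of four groups of equalities and two strict inclusions. Jain, Lange, and Zilles [9] later studied the corresponding questions for non-indexable classes.

The proof in [13] treats the groups one at a time. It designs three query learners which simulate Gold-style learners, two of them by searching for locking sequences. It also imports several theorems: the characterisation of conservative learning by superset queries [12], the telltale characterisation of behaviourally correct learning by Baliga et al. [3], and the independence of learning in the limit from the hypothesis space.

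Below we pass through one object which is easily extracted from learners of either kind and easily turned back into them. This object is a set of telltales in the sense of Angluin [1], each paired with a hypothesis. All equalities become instances of one argument, and both strict inclusions come from one construction. The imported theorems are no longer needed. In particular, the appeal to [3] is replaced by a short observation: the intersection of finitely many *critical languages* of Kleinberg and Mullainathan [10] can be enumerated effectively, and it eventually equals the target whenever the target has a telltale.

Several individual devices are taken from [13] and from older work. They are credited next to the proofs.

## 2 Preliminaries

### 2.1 Notations

Languages are subsets of $\Sigma^*$, where $\Sigma\supseteq\{a,b\}$ is a finite alphabet. The symbol $\subset$ denotes proper inclusion. Let $(\varphi_k)$ be a standard numbering of the partial recursive functions, $\Phi_k(x)$ the running time of $\varphi_k(x)$, and $(W_i)$ a standard numbering of the r.e. languages. $K$ is the halting set, and $\mathit{Tot}=\{k\mid\varphi_k\text{ is total}\}$.

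Besides the s-m-n theorem, we use these textbook facts, see Soare [14].

- An oracle for $K$ decides $\Sigma_1$- and $\Pi_1$-predicates.
- $\mathit{Tot}$ is $\Pi_2$-complete, hence not $K$-recursive.
- Every total $K$-recursive function is the pointwise limit of a uniformly recursive sequence of functions (the limit lemma).

A family $(H_i)_{i\in\mathbb N}$ is *uniformly recursive*, *uniformly r.e.*, or *uniformly $K$-r.e.* if the relation $w\in H_i$ is recursive, $\Sigma_1$, or $\Sigma_2$, respectively. Throughout, $\mathcal C=\{L_i\mid i\in\mathbb N\}$ is an *indexable class*, i.e., $(L_i)$ is uniformly recursive. As in [13], all $L_i$ are non-empty.

Learners name languages by indices in a family, their *hypothesis space*, which may include languages outside $\mathcal C$. The subscripts rec, r.e., and $K$-r.e. specify which kind of family is admitted. The suffix $[A]$ gives the learner an oracle for $A$.

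### 2.2 Gold-style language learning

A *text* for $L$ is an infinite sequence $t$ of words with range $L$. We write $t_n=(t(0),\dots,t(n))$, and $\mathit{content}(\sigma)$ for the set of words in a sequence $\sigma$. An *inductive inference machine* (IIM) is an algorithm $M$ mapping non-empty finite sequences to indices.

The class $\mathcal C$ belongs to one of the following types if some IIM $M$ with hypothesis space $(H_i)$ is defined, and behaves as stated, along every text $t$ for every $L\in\mathcal C$.

- $\mathit{LimTxt}$: the sequence $M(t_n)$ converges to an index of $L$.
- $\mathit{ConsvTxt}$: in addition, $M(t_{n+1})=M(t_n)$ whenever $\mathit{content}(t_{n+1})\subseteq H_{M(t_n)}$.
- $\mathit{BcTxt}$: $H_{M(t_n)}=L$ for all but finitely many $n$.

### 2.3 Language learning via queries

A query learner is an algorithm which asks yes/no questions about a target $L$. A *restricted superset query* asks whether $L\subseteq H_i$. A *restricted disjointness query* asks whether $L\cap H_i=\emptyset$. The class $\mathcal C$ belongs to $\mathit{rSupQ}$ or $\mathit{rDisQ}$, respectively, if some such learner halts with an index of $L$ whenever it is answered truthfully for some $L\in\mathcal C$.

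Both kinds of queries have the form '$L\subseteq Q$?', where $Q$ is $H_i$ or its complement. We treat them together in this form.

## 3 Certificates and covers

**Definition 1** *Let $D$ be a finite language and $H$ a language.*

1. *The pair $(D,H)$ **fits** a language $X$ if $D\subseteq X\subseteq H$.*
2. *It is a **certificate** for $\mathcal C$ if every $L\in\mathcal C$ which it fits equals $H$.*
3. *A **cover** of $\mathcal C$ is a set of certificates such that every $L\in\mathcal C$ is fitted by one of them.*

In a cover *over* a family $(H_i)$, each pair is coded by an explicit list of $D$ and an index of $H$. Thus it makes sense to call such a cover r.e. or $K$-r.e. (enumerable with an oracle for $K$).

For $D\subseteq L\in\mathcal C$, the pair $(D,L)$ is a certificate exactly if $D$ is a telltale for $L$ in the sense of Angluin [1]. Telltales for languages outside $\mathcal C$ were used by Lange and Zeugmann [11]. For the topological view of telltales, see de Brecht and Yamamoto [6] and Baltag et al. [4].

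## 4 Characterisations of Gold-style learning and query learning

The following theorem contains Theorems 4, 5, 6, and 9 of [13].

**Theorem 2** *Let $\mathcal C$ be an indexable class with indexing $(L_i)$. In each row of the table, membership of $\mathcal C$ in any one of the listed types is equivalent to the condition in the last column.*

| Row | Gold-style type | Query types | $\mathcal C$ has |
|---|---|---|---|
| 1 | $\mathit{ConsvTxt}_{\rm rec}$ | $\mathit{rSupQ}_{\rm rec}$, $\mathit{rDisQ}_{\rm rec}$ | an r.e. cover over some uniformly recursive family |
| 2 | $\mathit{LimTxt}_{\rm rec}$ | $\mathit{rDisQ}_{\rm r.e.}$ | a $K$-r.e. cover over $(L_i)$ |
| 3 | $\mathit{ConsvTxt}_{\rm r.e.}[K]$ | $\mathit{rSupQ}_{\rm r.e.}$ | a $K$-r.e. cover over $(W_i)$ |
| 4 | $\mathit{BcTxt}_{\rm r.e.}$ | $\mathit{rSupQ}_{K\text{-r.e.}}$, $\mathit{rDisQ}_{K\text{-r.e.}}$ | a cover |

*Proof.* We establish four implications, each for all rows.

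(A) A cover yields a query learner.

(B) A query learner yields a cover.

(C) An IIM yields a cover.

(D) A cover yields an IIM.

**ad (A).** The learner runs through the cover and returns $H$ for the first pair $(D,H)$ which fits the target $L$. It tests a pair by asking '$L\subseteq H$?' and, for each $w\in D$, '$L\subseteq\Sigma^*\setminus\{w\}$?'. By Definition 1, it halts and is correct.

These questions are superset queries. If the cover is over a uniformly recursive family, complementation turns them into disjointness queries over a uniformly recursive family as well. It remains to enumerate the cover. In row 1 this needs no help.

For an r.e. set $S$ (a $\Sigma_2$-set $S$), put
$$E_x=\begin{cases}\Sigma^*,&\text{if }x\in S,\\ \emptyset,&\text{otherwise.}\end{cases}$$
This family is uniformly r.e. (uniformly $K$-r.e.) and can be added to a hypothesis space of that kind. Since $L\neq\emptyset$, one query of either kind for $E_x$ decides whether $x\in S$.

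For rows 2 and 3, take $S=K$. For row 4, note that if any cover exists, then the set of all certificates of the form $(D,L_i)$ is a cover. A pair $(D,L_i)$ fails to be a certificate iff
$$\exists j\,\exists w\;[\,D\subseteq L_j\subseteq L_i\ \text{ and }\ w\in L_i\setminus L_j\,]. \tag{1}$$
This condition is $\Sigma_2$. Let $S$ be the set it defines.

**ad (B).** Let $M$ be a query learner for $\mathcal C$. For each finite language $D$, run $M$ with $D$ as its target, whether or not $D\in\mathcal C$. If the run halts, let $G_D$ be the language returned. Let $Q_D$ be the intersection of those $Q$ for which '$D\subseteq Q$?' was answered 'yes', the empty intersection being $\Sigma^*$. For every $L\in\mathcal C$ we have:

(i) If the run on $D$ halts and $D\subseteq L\subseteq Q_D$, then $G_D=L$.

(ii) Such a set $D$ exists.

For (i), each 'yes' of the run is true for $L$ because $L\subseteq Q_D$, and each 'no' is true for $L$ because $D\subseteq L$. So this is also the run on $L$.

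For (ii), form $D$ by picking one word of $L\setminus Q$ for each 'no' in the run on $L$. Then $D$ produces the same run, and $L\subseteq Q_D$.

By (i) and (ii), the pairs $(D,G_D\cap Q_D)$ form a cover. This settles row 4.

In row 1 the questions '$D\subseteq Q$?' are decidable, so the cover is r.e. It is over the uniformly recursive family of all finite Boolean combinations of languages in the hypothesis space. In row 3 the questions are $K$-decidable, and a halting run provides an r.e. index for $G_D\cap Q_D$.

In row 2, use instead the pairs $(D,L_i)$ for which the run on $D$ halts and $L_i\subseteq Q_D$. The questions are again $K$-decidable, and this inclusion is $\Pi_1$ because $Q_D$ is co-r.e. So the set of pairs is $K$-r.e. If such a pair fits $L\in\mathcal C$, then (i), applied to $L$ and to $L_i$, gives $L=G_D=L_i$. By (ii), every $L\in\mathcal C$ is fitted.

**ad (C).** Let $M$ be an IIM for $\mathcal C$ with hypothesis space $(H_i)$.

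*Rows 1 and 3.* Take all pairs $(\mathit{content}(\sigma),H_{M(\sigma)})$ for which $M(\sigma)$ is defined. They can be enumerated with the oracle of $M$. Every $L\in\mathcal C$ is fitted by one of them, since $M$ learns $L$. If the pair for $\sigma$ fits $L\in\mathcal C$, extend $\sigma$ to a text for $L$. Being conservative, $M$ keeps $M(\sigma)$ forever, so $H_{M(\sigma)}=L$.

*Rows 2 and 4.* Let $f(\sigma)$ be the index $M(\sigma)$ in row 2 and the language $H_{M(\sigma)}$ in row 4. Along each text for a member of $\mathcal C$, the function $f$ becomes constant, and its final value determines that member.

Call a sequence $\sigma$ over $L_i$ *stable for $L_i$* if $f(\sigma\tau)=f(\sigma)$ for all finite sequences $\tau$ over $L_i$. Such a $\sigma$ exists. Otherwise we could alternately append the next word of a fixed text for $L_i$ and a block over $L_i$ which changes $f$. This would produce a text for $L_i$ on which $f$ never becomes constant.

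Take all pairs $(\mathit{content}(\sigma),L_i)$ with $\sigma$ stable for $L_i$. If such a pair fits $L\in\mathcal C$, then $\sigma$ extends both to a text for $L$ and to a text for $L_i$. The final value of $f$ is $f(\sigma)$ on both, so $L=L_i$. Hence these pairs form a cover. In row 2 stability is $\Pi_1$, since $M$ is defined on all sequences over $L_i$. So the cover is $K$-r.e.

**ad (D).** Let $t$ be a text for $L\in\mathcal C$ and put $X_n=\mathit{content}(t_n)$.

For rows 1–3, list the cover as $P_0,P_1,\dots$, recursively in row 1 and $K$-recursively otherwise. Let $g(t_n)$ be the hypothesis in the first of $P_0,\dots,P_n$ which fits $X_n$, or a default index if there is none. For any fixed pair and all large $n$, the pair fits $X_n$ iff it fits $L$. Hence $g$ converges to the hypothesis in the first $P_m$ which fits $L$, and this is an index of $L$.

*Row 2.* At time $n$, replace each $P_r$ by its $n$-th approximation from the limit lemma. Then $g$ is recursive. Its limit is unchanged, because the approximations of $P_0,\dots,P_m$ are eventually exact.

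*Rows 1 and 3.* Add $\emptyset$ to the hypothesis space and use it as the default. Let $M(t_0)=g(t_0)$. At time $n>0$, let $M$ keep its hypothesis if that contains $X_n$, and output $g(t_n)$ otherwise. Then $M$ is conservative. It is recursive in row 1 and $K$-recursive in row 3.

Each hypothesis of $M$ is empty or comes from a certificate $(D,H)$ with $D\subseteq L$. So a wrong hypothesis does not contain $L$ and is eventually abandoned. Once $g$ has converged, any replacement is correct, and a correct hypothesis is kept forever.

*Row 4.* Call $j$ *critical* at time $n$ if $X_n\subseteq L_j$, and $L_j\subseteq L_i$ for all $i<j$ with $X_n\subseteq L_i$. On input $t_n$, conjecture
$$\bigcap_{j\le n,\ j\text{ critical}}L_j\;=\;\{w\mid\forall j\le n\;[\,w\in L_j\text{ or }j\text{ is not critical}\,]\}.$$
Not being critical is $\Sigma_1$, so an r.e. index of this language can be computed from $t_n$.

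Let $L=L_k$ and let $(D,L)$ be a certificate fitting $L$. For large $n$ we have $k\le n$ and $D\subseteq X_n$, and each $L_i$ with $i<k$ which contains $X_n$ contains $L$. Then $k$ is critical, and every critical $j<k$ has $L_j\supseteq L$. Every critical $j>k$ has $D\subseteq L_j\subseteq L$, and hence $L_j=L$. So the conjecture equals $L$. □

Complementation of queries, the languages $E_x$, runs on finite samples, witnesses for negative answers, and the intersection of positively answered queries all occur in the various proofs in [13]. The stable sequences in (C) are due to Blum and Blum [5], see also Fulk [7]. For rows 1, 2, and 4, parts (C) and (D) reprove forms of the telltale theorems of [11], [1], and [3], respectively, and $g$ follows the pattern of Angluin's learner [1]. Critical indices, and the fact that an index of the target eventually becomes critical, come from the work on language generation in [10].

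## 5 The position of restricted superset queries

The last column of Theorem 2 shows that row 2 implies row 3 and that row 3 implies row 4. Neither implication can be reversed. Together with Theorem 2, this gives Theorems 7, 8, and 10 of [13].

**Theorem 3** $\mathit{LimTxt}_{\rm rec}\subset\mathit{rSupQ}_{\rm r.e.}\subset\mathit{BcTxt}_{\rm r.e.}$.

The class $\mathcal C_2$ below is essentially the class $\mathcal C_{\rm bc}$ of [13], and the reduction from $\mathit{Tot}$ is also taken from there. A subclass of $\mathcal C_2$ provides the other separation.

*Proof.* Let $m_k$ be the least $x$ for which $\varphi_k(x)$ is undefined, with $m_k=\infty$ if $k\in\mathit{Tot}$. The relation $i\le m_k$ is r.e. For natural numbers $k,i,j$ put
$$U_k=\{a^kb^z\mid z\in\mathbb N\},\qquad U_{k,j}=\{a^kb^z\mid z\le j\},$$
$$F_{k,i,j}=U_{k,j}\cup\{ba^{s+1}\mid\Phi_k(i)=s\}.$$
Let $\mathcal C_2$ consist of all $U_k$ and all $F_{k,i,j}$ with $j\le i\le m_k$. Let $\mathcal C_1$ consist of all $U_k$ and all $F_{k,i,i}$ with $i\le m_k$. Both classes are indexable, since the admissible triples are r.e. and membership in $F_{k,i,j}$ is uniformly decidable.

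For $i\le m_k$, the extra word of $F_{k,i,j}$ is missing exactly if $i=m_k$. Hence:

$(*)$ If $m_k=\infty$, neither class contains a proper subset of $U_k$. Otherwise the proper subsets of $U_k$ are just $U_{k,m_k}$ in $\mathcal C_1$, and just $U_{k,0},\dots,U_{k,m_k}$ in $\mathcal C_2$.

First, we exhibit covers. For both classes, the pairs $(F,F)$ with $F$ finite and the pairs $(U_{k,d},U_k)$ with $d>m_k$ are certificates. They form a $K$-r.e. set, and they fit all members except the $U_k$ with $m_k=\infty$.

- For $\mathcal C_2$, add $(\emptyset,U_k)$ for these $k$. By $(*)$ this gives a cover, so $\mathcal C_2$ satisfies row 4.
- For $\mathcal C_1$, add $(\emptyset,V_k)$ for all $k$, where $V_k=\{a^kb^z\mid z\le m_k\}$ is uniformly r.e. By $(*)$, no member of $\mathcal C_1$ is a proper subset of $V_k$. Moreover, $V_k=U_k$ if $m_k=\infty$. So $\mathcal C_1$ satisfies row 3.

Second, we exclude more effective covers. No $K$-recursive procedure can find, for every $k$, a number $d$ such that
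$$m_k<d\quad\text{or}\quad m_k=\infty. \tag{2}$$
Otherwise the $K$-decidable test $d\le m_k$ would decide $\mathit{Tot}$. Each of the following assumptions would provide such a procedure. Both searches terminate because some certificate fits $U_k$.

- Suppose $\mathcal C_1$ satisfies row 2. Using $K$, search for a pair $(D,L_i)$ in the cover and a number $d$ with $D\subseteq U_{k,d}$ and $L_i=U_k$. The last test is $\Pi_1$. If (2) failed, the pair would fit $U_{k,m_k}\in\mathcal C_1$, which differs from $L_i$.
- Suppose $\mathcal C_2$ satisfies row 3. Using $K$, search for a pair $(D,W_i)$ in the cover and a number $d$ with $D\subseteq U_{k,d}$ and $U_{k,d+1}\subseteq W_i$. If (2) failed, the pair would fit $U_{k,d}\in\mathcal C_2$, which differs from $W_i$.

By Theorem 2, $\mathcal C_1\in\mathit{rSupQ}_{\rm r.e.}\setminus\mathit{LimTxt}_{\rm rec}$ and $\mathcal C_2\in\mathit{BcTxt}_{\rm r.e.}\setminus\mathit{rSupQ}_{\rm r.e.}$. □

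## 6 Consequences for learning with oracles

The same argument yields Theorems 13 and 14 of [13]. It also yields the equality $\mathit{ConsvTxt}_{\rm rec}[K]=\mathit{LimTxt}_{\rm rec}$ of Stephan [15], which is quoted there.

**Corollary 4**

1. *For every $A$, $\mathit{ConsvTxt}_{\rm rec}[A]=\mathit{rSupQ}_{\rm rec}[A]=\mathit{rDisQ}_{\rm rec}[A]$. This type equals $\mathit{LimTxt}_{\rm rec}$ for $A=K$ and $\mathit{BcTxt}_{\rm r.e.}$ for $A=\mathit{Tot}$.*
2. *No oracle takes any type in Theorem 2 beyond $\mathit{BcTxt}_{\rm r.e.}$.*
3. *An oracle for $K$ enlarges neither $\mathit{rSupQ}_{\rm r.e.}$ nor $\mathit{rDisQ}_{\rm r.e.}$.*

*Proof.* ad 1. Carried out with the oracle $A$, the proof of row 1 identifies each of the three types with the existence of an $A$-r.e. cover over a uniformly recursive family. For $A=K$ this is equivalent to row 2, since the learner for row 2 in (D) works over any uniformly recursive family. For $A=\mathit{Tot}$ it is equivalent to row 4, since $\mathit{Tot}$ decides (1).

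ad 2. Parts (B) and (C) produce covers even if the learner is not computable.

ad 3. The queries for $E_x$ in (A) replace the oracle. □

## 7 Conclusions

Theorems 2 and 3 give the main result of Lange and Zilles [13] at full strength, using only elementary recursion theory. Their separate simulations are replaced by one search through a cover, and none of the imported learning-theoretic theorems is required.

The proof also shows why superset and disjointness queries differ for r.e. hypothesis spaces. Both give the learner an oracle for $K$, but the upper bound $Q_D$ they establish is r.e. in the first case and co-r.e. in the second. Inclusion of $L_i$ in a co-r.e. bound is $K$-decidable, so a disjointness learner yields a cover over the indexing itself. The class $\mathcal C_1$ shows that a superset learner need not yield such a cover.
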